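# On Trading Noisy Attributes for Missing Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many missing attributes one wrong attribute is worth. Suppose a class can be learned when each attribute is flipped with probability $\nu$, and that attributes are instead covered (erased) with probability $\rho$. Write $1-\rho=(1-2\nu)^p$. We show that for $1\le p\le 2$, if $m$ noisy examples allow prediction with advantage $\alpha$ over guessing, then $m$ covered examples allow prediction with advantage $\alpha^p$. This holds for every class, every family of distributions and every $m$, and the exponent cannot be improved. In particular, a class learnable from polynomially many examples with noise rate $\nu$ remains so up to cover rate $4\nu(1-\nu)$. At any larger cover rate, exponentially many examples may be needed.

The proof rests on a new sharp data processing inequality for $p$-th moments. The classical comparisons of the two channels correspond to $p=1$ and $p=2$, and give only the exponent $2$ in between. We find the exact exponent for every symmetric noise process, and we order all models that mix wrong and missing attributes by two explicit numbers. Finally, we deduce from known results on obfuscation that, under cryptographic assumptions, the threshold for polynomial time learners is $2\nu$.

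## 1 Introduction

This paper compares two ways in which training data can be damaged in Valiant's PAC model [22]. A learner sees labelled examples of an unknown target function and must predict the label of a fresh, undamaged instance. Under *attribute noise* [20, 21], each bit of each training instance is flipped independently with probability $\nu<1/2$. Under *random covering*, each bit is replaced by "?" independently with probability $\rho<1$.

Decatur and Gennaro [6] gave a single sufficient condition for learning in both models: a statistical query algorithm of small *view*, meaning that each query depends on only a few attributes. Their two simulations have costs of the same form. For a query of view $w$, noise shrinks the signal by a factor of at worst $(1-2\nu)^w$, and covering leaves the query readable with probability at least $(1-\rho)^w$. If
$$1-\rho=(1-2\nu)^p,$$
then the second quantity is the $p$-th power of the first for every $w$. They also show that the sample size for conjunctions scales as $(1-2\nu)^{-2}$ in one model and as $(1-\rho)^{-1}$ in the other. These agree at $p=2$.

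Are these relations special to restricted view, or is there an exchange rate between the two models that holds for all classes and all learners? We know of no earlier treatment of this question.

One exchange rate is obvious. Filling each "?" with a coin flip turns cover rate $2\nu$ into noise rate $\nu$, which settles $p\le1$. For $p>1$ no such simulation exists. We show that the power law is nevertheless universal for $1\le p\le2$. If $m$ noisy examples give expected error $(1-\alpha)/2$, then the same number of covered examples give expected error at most $(1-\alpha^p)/2$. Thus a learner that tolerates 10% wrong attributes can be replaced by one that tolerates 28% missing attributes with at most $1.5$ times the error, or 36% with at most twice the error.

The exponent is optimal. More generally, a symmetric noise process is described by a random *reliability* $\Gamma\in[0,1]$. We show that for $1\le p\le 2$, the power law with exponent $p$ holds for all learning problems if and only if $1-\rho\ge\mathbf E\,\Gamma^p$.

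The closest earlier work is in information theory. The erasure channel is *less noisy* [10] than the bit-flip channel exactly when $\rho\le4\nu(1-\nu)$. This order extends to many bits and has a characterization by the $\chi^2$-divergence [15, 11], and such ideas have been used to bound reconstruction on graphs [1, 16]. The inequality behind our case $p=2$ is therefore known, as is the argument that replaces one coordinate at a time. What is new is the range $1<p<2$, together with the matching constructions. General results give contraction coefficient $(1-2\nu)^2$ for operator convex functionals and at most $1-2\nu$ for arbitrary convex ones [3, 17]. We need the functional $|x|^p$ across a change of sign, where it is not operator convex, and we show that its coefficient is exactly $(1-2\nu)^p$. Samorodnitsky [19] also compares noise with erasures through norms, but for nonnegative functions under the uniform measure. Here the distribution is arbitrary.

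For $p>2$ the law fails completely. Some class is learnable in polynomial time with noise and needs $2^{\Omega(n)}$ covered examples. We prove this as part of a dichotomy for any two symmetric processes, which orders all the mixed models mentioned in [6]. It also shows that tolerance of covering never guarantees tolerance of any fixed positive noise rate, a phenomenon known for population recovery [5, 14]. The dichotomy is a learning version of the wiretap theorem of Csiszár and Körner [4], and its proof combines polarization [18] with coset coding [13]. In a similar spirit, Blanc, Huang, Malkin and Servedio [2] use codes to separate two models of adversarial noise.

The learner given by the power law need not be efficient, and its hypothesis need not belong to the class. The inefficiency appears to be unavoidable. Using the computational wiretap codes of Ishai et al. [7, 8], we show under cryptographic assumptions that polynomial time learnability transfers only when $\rho\le2\nu$.

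Section 2 defines the models. Section 3 proves the power law, and Section 4 shows that its exponent is optimal. Section 5 proves the dichotomy. Section 6 treats polynomial time learning.

## 2 Learning Models

In this section we put the noise models in a common form and define our measure of success. Instances lie in $\{\pm1\}^n$ and labels in $\{\pm1\}$.

### 2.1 Noise Processes

A *noise process* is a random variable $\Gamma$ with finitely many values in $[0,1]$. To corrupt a bit by $\Gamma$, draw a reliability $t$ distributed as $\Gamma$, flip the bit with probability $(1-t)/2$, and report the result together with $t$. Every symmetric channel with binary input and finitely many outputs is equivalent to such a process.

For a target $f$ and a distribution $D$, the example oracle draws $x$ from $D$, corrupts its attributes independently, and returns them with the label $f(x)$. The learner knows the process. A bit reported with reliability $0$ is equivalent to "?", so the following are special cases:

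- *Attribute noise* $\mathrm{ATT}_\nu$: $\Gamma=1-2\nu$ always.
- *Random covering* $\mathrm{RC}_\rho$: $\Gamma=0$ with probability $\rho$, and otherwise $\Gamma=1$.
- *The mixed model* $\mathrm{MIX}_{\nu,\rho}$, where an attribute is wrong with probability $\nu$ and missing with probability $\rho$, for $2\nu<1-\rho$. Here $\Gamma=0$ with probability $\rho$, and otherwise $\Gamma=(1-\rho-2\nu)/(1-\rho)$.

The error of a hypothesis is measured on an uncorrupted instance drawn from $D$. A *PAC learner* for a class must achieve error at most $\epsilon$ with probability at least $1-\delta$, for every target in the class and every $D$.

### 2.2 Advantage

A *problem* $\mathcal P$ is a nonempty set of pairs $(f,D)$ over $\{\pm1\}^n$. This includes both distribution-free and distribution-specific learning. A learner has *advantage* $\alpha$ on $\mathcal P$ if its expected error is at most $(1-\alpha)/2$ on every pair in $\mathcal P$. Let $\mathrm{Adv}_\Gamma(\mathcal P,m)$ be the largest advantage attainable from $m$ examples corrupted by $\Gamma$. Learners may be randomized, and their running time is unrestricted unless we say otherwise.

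We use the Bayesian form of this quantity. Draw $(f,D)$ from a finitely supported prior on $\mathcal P$. Then draw $m$ training instances and one test instance from $D$. Let $Y$ be the $mn$ corrupted training attributes, let $S$ consist of the training labels and the test instance, and let $\Theta$ be the label of the test instance. Then
$$\mathrm{Adv}_\Gamma(\mathcal P,m)=\inf_{\text{priors}}\ \mathbf E\,\big|\mathbf E[\Theta\mid S,Y]\big|.\qquad(1)$$
Indeed, a learner is described by its expected prediction $A(S,Y)\in[-1,1]$, and these functions form a compact convex set of finite dimension. The payoff $\mathbf E[\Theta A(S,Y)]$ is linear in $A$ and in the prior, so (1) follows from the minimax theorem.

## 3 From Attribute Noise to Covering

In this section we prove the power law.

**Theorem 1** *Let $1\le p\le2$, let $\Gamma$ be a noise process, and suppose that $1-\rho\ge\mathbf E\,\Gamma^p$. Then for every problem $\mathcal P$ and every $m$,*
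$$\mathrm{Adv}_{\mathrm{RC}_\rho}(\mathcal P,m)\ \ge\ \mathrm{Adv}_\Gamma(\mathcal P,m)^p.$$

**Note:** For attribute noise $\nu>0$ and $2\nu\le\rho\le4\nu(1-\nu)$, take $p=\ln(1-\rho)/\ln(1-2\nu)$. An expected error $e\le 1/2$ becomes at most $(1-(1-2e)^p)/2\le pe$.

We first study a single bit. Let $\Theta$ and $X$ be jointly distributed signs, and let $X_t$ be $X$ flipped independently with probability $(1-t)/2$. Define the *gain* from seeing $X_t$ by
$$Q(t)=\mathbf E\,\big|\mathbf E[\Theta\mid X_t]\big|^p-|\mathbf E\,\Theta|^p.$$
Then $Q(0)=0$, and $Q\ge0$ by Jensen's inequality.

**Lemma 2** *For $1\le p\le2$, every pair $(\Theta,X)$ and every $t\in[0,1]$, we have $Q(t)\le t^p\,Q(1)$.*

**Note:** Equality holds when $\Theta=X$ is uniform.

**Proof:** By continuity in $p$ we may assume $p>1$. Put $b=\mathbf E\,\Theta$, $c=\mathbf E[\Theta X]$ and $s=\mathbf E\,X$. If $|s|=1$ then $Q\equiv0$, so assume $|s|<1$. We have $\Pr[X_t=\pm1]=(1\pm ts)/2$, and the corresponding conditional means of $\Theta$ are
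$$u=\frac{b+tc}{1+ts},\qquad v=\frac{b-tc}{1-ts}.$$
Thus
$$Q(t)=\tfrac12(1+ts)|u|^p+\tfrac12(1-ts)|v|^p-|b|^p.$$
We show that $tQ'(t)\ge pQ(t)$. This makes $Q(t)/t^p$ nondecreasing on $(0,1]$, which proves the lemma.

Let $\varphi(x)=\operatorname{sgn}(x)|x|^{p-1}$, so that the derivative of $|x|^p$ is $p\varphi(x)$. Since $t(1+ts)\,du/dt=u-b$, we get
$$t\frac{d}{dt}\Big[(1+ts)|u|^p\Big]=(ts+p)|u|^p-pb\,\varphi(u).$$
The same holds for $v$ with $-s$ in place of $s$. Therefore
$$tQ'-pQ=p|b|^p-pb\,\frac{\varphi(u)+\varphi(v)}2-(p-1)\frac{ts}2\big(|u|^p-|v|^p\big).\qquad(2)$$

Write $u=z+d$ and $v=z-d$. Replacing $\Theta$ by $-\Theta$ does not change $Q$, so at the given $t$ we may assume $z\ge0$. Define
$$g(r)=\frac{\varphi(z+rd)+\varphi(z-rd)}2,\qquad K=\int_0^1g(r)\,dr.$$
Then $|u|^p-|v|^p=p\int_v^u\varphi=2pdK$. Also, $b=\frac12(1+ts)u+\frac12(1-ts)v=z+tsd$. Substituting these into (2) gives
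$$\frac{tQ'-pQ}{p}=|b|^p+(p-1)zK-b\,\big(g(1)+(p-1)K\big).\qquad(3)$$

The function $g$ is nonnegative, because $\varphi$ is odd and increasing and $z\ge0$. It is also nonincreasing on $[0,1]$. To see this, note that for $y>0$ with $y\neq z$, the continuous function $\varphi(z+y)+\varphi(z-y)$ has derivative
$$(p-1)\big(|z+y|^{p-2}-|z-y|^{p-2}\big)\le0.$$
This is the only place where we use $p\le2$. Hence
$$0\le g(1)\le K\le g(0)=z^{p-1}.$$
By these bounds and Young's inequality,
$$b\,\big(g(1)+(p-1)K\big)\le p|b|K\le|b|^p+(p-1)K^{p/(p-1)}\le|b|^p+(p-1)zK.$$
So (3) is nonnegative. $\square$

The next lemma passes from one bit to many by the usual hybrid argument (cf. [15]).

**Lemma 3** *Fix $p\ge1$, and suppose that $\mathbf E\,Q(\Gamma)\le\mathbf E\,Q(\Gamma')$ for the gain function $Q$ of every pair of signs. Let signs $\Theta,X_1,\dots,X_N$ and a finitely valued variable $S$ have any joint distribution. Let $Y$ and $Z$ be the corruptions of $X_1,\dots,X_N$ by $\Gamma$ and $\Gamma'$ respectively. Then*
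$$\Big(\mathbf E\,\big|\mathbf E[\Theta\mid S,Y]\big|\Big)^p\le\mathbf E\,\big|\mathbf E[\Theta\mid S,Z]\big|.$$
*In particular, $\mathrm{Adv}_{\Gamma'}(\mathcal P,m)\ge\mathrm{Adv}_\Gamma(\mathcal P,m)^p$ for all $\mathcal P$ and $m$.*

**Proof:** Generate $Y$ and $Z$ with independent noise. For a random variable $V$, write $M(V)=\mathbf E\,|\mathbf E[\Theta\mid V]|^p$. Let
$$H_i=(S,Z_1,\dots,Z_{i-1},Y_{i+1},\dots,Y_N),$$
and let $Q_h$ be the gain function of the law of $(\Theta,X_i)$ given $H_i=h$. The noise at position $i$ is independent of $(\Theta,X_i,H_i)$. Hence, with $\Gamma$ and $\Gamma'$ drawn independently of $H_i$,
$$M(H_i,Y_i)=M(H_i)+\mathbf E\,Q_{H_i}(\Gamma)\le M(H_i)+\mathbf E\,Q_{H_i}(\Gamma')=M(H_i,Z_i).$$
The pairs $(H_i,Z_i)$ and $(H_{i+1},Y_{i+1})$ consist of the same variables, so these inequalities chain to $M(S,Y)\le M(S,Z)$. By Jensen's inequality, and since $|\mathbf E[\Theta\mid S,Z]|\le1$,
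$$\Big(\mathbf E\,\big|\mathbf E[\Theta\mid S,Y]\big|\Big)^p\le M(S,Y)\le M(S,Z)\le\mathbf E\,\big|\mathbf E[\Theta\mid S,Z]\big|.$$
For the last claim, apply this to each prior in (1), with $N=mn$. $\square$

**Proof of Theorem 1:** Let $\Gamma'=\mathrm{RC}_\rho$. By Lemma 2,
$$\mathbf E\,Q(\Gamma)\le(\mathbf E\,\Gamma^p)\,Q(1)\le(1-\rho)\,Q(1)=\mathbf E\,Q(\Gamma').$$
Now apply Lemma 3. $\square$

The proof treats each position separately. It therefore allows distinct rates $\nu_i$ and $\rho_i$ for the attributes, provided that $1-\rho_i\ge(1-2\nu_i)^p$ for all $i$. It also allows classification noise of the same rate in both models, since the labels enter only through $S$.

**Corollary 4** *If a class is PAC learnable under $\mathrm{ATT}_\nu$ from $m(\epsilon,\delta)$ examples and $\rho\le4\nu(1-\nu)$, then it is PAC learnable under $\mathrm{RC}_\rho$ from $O\big(m(\frac{\epsilon}{128},\frac{\epsilon}{128})\log\frac2\delta\big)$ examples.*

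**Proof:** The noisy learner has expected error at most $\epsilon/64$. Theorem 1 with $p=2$ gives a learner for covered examples with expected error at most $\epsilon/32$. Call a hypothesis good if its error is at most $\epsilon/4$. Each run produces a good hypothesis with probability at least $7/8$.

Make $k=O(\log(2/\delta))$ independent runs and take a majority vote. With probability at least $1-\delta$, at least $3k/4$ of the hypotheses are good. In that case, wherever the vote errs, at least $k/4$ good hypotheses err. So the vote has error at most $(k\epsilon/4)/(k/4)=\epsilon$. $\square$

Taking $S$ constant and $\Theta$ uniform in Lemma 3 gives a statement about the two channels alone.

**Corollary 5** *Let $1-\rho=(1-2\nu)^p$ with $1\le p\le2$. If two distributions on $\{\pm1\}^N$ are at variation distance $\alpha$ after noise of rate $\nu$, then they are at distance at least $\alpha^p$ after covering of rate $\rho$.*

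## 4 Optimality of the Exponent

In this section we show that the hypothesis of Theorem 1 is necessary for each $p$.

For attribute noise, the theorem can hold with equality. Let the class consist of $\pm\chi$, where $\chi(x)=x_1\cdots x_w$, and allow all distributions. Given one noisy example $\langle y,l\rangle$, the hypothesis $l\,\chi(y)\,\chi$ has advantage $(1-2\nu)^w$. Under the uniform distribution, a covered example says nothing about the target unless all $w$ attributes are visible, so its advantage is at most $(1-\rho)^w$. Thus the restricted view calculation of [6] describes the worst case among all learning problems.

A general process needs a different example, because the learner can make use of unusually reliable bits.

**Theorem 6** *Let $p\ge1$ and $1-\rho<\mathbf E\,\Gamma^p$. Then there are problems $\mathcal P$ for which the ratio $\mathrm{Adv}_{\mathrm{RC}_\rho}(\mathcal P,1)/\mathrm{Adv}_\Gamma(\mathcal P,1)^p$ is arbitrarily small.*

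**Proof:** Suppose that $\Gamma$ takes $r$ values. The product of $w$ independent copies of $\Gamma$ takes at most $(w+1)^r$ values and has $p$-th moment $(\mathbf E\,\Gamma^p)^w$. So it takes some value $t>0$ with a probability $\pi$ satisfying
$$\pi t^p\ge(\mathbf E\,\Gamma^p)^w/(w+1)^r.$$
Use $N=\lceil1/\pi\rceil\le2/\pi$ blocks of $w$ attributes. Let $D$ be uniform on the instances in which all blocks have the same product, and let $\chi(x)$ be the product of the first block. Put $\mathcal P=\{(\chi,D),(-\chi,D)\}$.

Under $\Gamma$, the learner looks for a block whose reliabilities multiply to $t$. One exists with probability $1-(1-\pi)^N\ge1/2$. The product of the reported bits in that block has correlation $t$ with $\chi(x)$, so multiplying it by the label identifies the sign of the target with advantage $t$. If there is no such block, the learner guesses. Hence $\mathrm{Adv}_\Gamma(\mathcal P,1)\ge t/2$.

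Under covering, unless some block is entirely visible, the visible bits are independent of the uniform sign $\chi(x)$. The example then has the same law under both targets. Hence
$$\mathrm{Adv}_{\mathrm{RC}_\rho}(\mathcal P,1)\le N(1-\rho)^w\le2(w+1)^r\left(\frac{1-\rho}{\mathbf E\,\Gamma^p}\right)^{w}t^p.$$
Now let $w\to\infty$. $\square$

Covering also makes sense for attributes that are not Boolean. Both theorems extend to that setting by a reduction to two input symbols, as in Ordentlich and Polyanskiy [12].

**Corollary 7** *Let attributes take $q$ values. Suppose that noise keeps an attribute with probability $\gamma>0$ and otherwise replaces it by a uniform value. Put $a=\gamma+2(1-\gamma)/q$. For $1\le p\le2$, the conclusion of Theorem 1 holds for all problems if and only if $1-\rho\ge\gamma^pa^{1-p}$.*

**Proof:** On any two input values, this noise is equivalent to the process with $\Gamma=\gamma/a$ with probability $a$, and $\Gamma=0$ otherwise. Here $\mathbf E\,\Gamma^p=\gamma^pa^{1-p}$, so Theorem 6 gives necessity.

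For sufficiency, let $X$ be one attribute, let $Y$ be its noisy version, and put $\theta(x)=\mathbf E[\Theta\mid X=x]$. The hybrid argument needs only that
$$\mathbf E\,\big|\mathbf E[\theta(X)\mid Y]\big|^p\le(1-\rho)\,\mathbf E\,|\theta(X)|^p+\rho\,|\mathbf E\,\theta(X)|^p.$$
Fix $\theta$, and let the law of $X$ vary over the polytope on which $\mathbf E\,\theta(X)$ is constant. The right side is affine there. The left side is convex, being a sum of terms $|B|^p/A^{p-1}$ with $A$ and $B$ linear in the law. Every vertex of the polytope has at most two atoms, and for such laws the inequality follows from Lemma 2. $\square$

## 5 Ordering the Noise Models

In this section we determine when learnability under one process implies learnability under another. For $0\le s<1$ define
$$I_\Gamma(s)=\mathbf E\left[\frac{\Gamma^2}{1-s^2\Gamma^2}\right].$$
Comparing these functions is the $\chi^2$ test for the less noisy order [11].

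**Theorem 8** *Let $\Gamma$ and $\Gamma'$ be fixed noise processes.*

*(a) If $I_\Gamma(s)\le I_{\Gamma'}(s)$ for all $s$, then $\mathrm{Adv}_{\Gamma'}(\mathcal P,m)\ge\mathrm{Adv}_\Gamma(\mathcal P,m)^2$ for all $\mathcal P$ and $m$.*

*(b) Otherwise, some class of polynomial size circuits is PAC learnable under $\Gamma$ in polynomial time from $O(\epsilon^{-1}\log(n/\delta))$ examples, while $m$ examples corrupted by $\Gamma'$ give advantage at most $m\,2^{-\Omega(n)}$.*

For $p=2$, the gain is the variance of $\Theta$ explained by the binary variable $X_t$. If $s=\mathbf E\,X$ and $|s|<1$, this gives
$$Q(t)=\frac{\mathrm{Cov}(\Theta,X_t)^2}{\mathrm{Var}(X_t)}=\frac{t^2\,\mathrm{Cov}(\Theta,X)^2}{1-s^2t^2}.\qquad(4)$$
Part (b) also uses the following lemma, which we prove in the Appendix.

**Lemma 9** *Suppose that $I_\Gamma(s)>I_{\Gamma'}(s)$ for some $s$, and let $\kappa>0$. There are a length $L$, distributions $P_0,P_1$ on $\{\pm1\}^L$ and a decoder with two properties.*

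*(i) Every string in the support of $P_j$, when corrupted by $\Gamma$, is decoded to $j$ with probability at least $1-\kappa$.*

*(ii) The corruptions of $P_0$ and $P_1$ by $\Gamma'$ are at variation distance at most $\kappa$.*

**Proof of Theorem 8:** By (4), $\mathbf E\,Q(\Gamma)=\mathrm{Cov}(\Theta,X)^2\,I_\Gamma(|s|)$ when $|s|<1$, and $Q\equiv0$ otherwise. So (a) follows from Lemma 3.

For (b), we use asymptotically good codes [9], padded to the required length. There is a constant $0<\beta<1$ such that, for all large $k$, one can construct a linear code $C\subseteq\mathbb F_2^k$ of dimension at least $\beta k$ and correct $\beta k$ errors in it, both in polynomial time. Apply Lemma 9 with $\kappa=\beta/4$. By (i), the supports of $P_0$ and $P_1$ are disjoint.

*The class.* An instance consists of a header of $k$ bits and $k$ blocks of $L$ bits, so $n=k(L+1)$. For $\ell\in\mathbb F_2^k$ and $\sigma\in\mathbb F_2$, the concept $f_{\ell,\sigma}$ is positive exactly when

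- the header encodes $\ell$, and
- there is a $c\in C$ with $\langle\ell,c\rangle=\sigma$ such that, for every $i$, block $i$ lies in the support of $P_{c_i}$.

*Learning under $\Gamma$.* Since $I_\Gamma(s)>0$, each reported bit is correct with a constant probability greater than $1/2$. So bitwise majority over $O(\log(n/\delta))$ positive examples recovers $\ell$ with probability $1-\delta/3$. In each positive example, decode the blocks and then correct the result to a codeword. By (i) and Markov's inequality, this recovers that example's $c$ with probability at least $3/4$. A majority vote on $\langle\ell,c\rangle$ then recovers $\sigma$ with probability $1-\delta/3$.

The learner draws $O(\epsilon^{-1}\log(n/\delta))$ examples, and outputs the constant $-1$ if too few of them are positive. When the positive instances have mass greater than $\epsilon$, this happens with probability at most $\delta/3$.

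*Hardness under $\Gamma'$.* Let $R\subseteq\{1,\dots,k\}$ contain each index independently with probability $\kappa$. Say that $R$ *exposes* $\ell$ if $\ell\in C^\perp+\mathbb F_2^R$, where $\mathbb F_2^R$ is the space of vectors supported on $R$. For uniform $\ell$, this has probability at most
$$\mathbf E\,2^{|R|}/|C|\le(1+\kappa)^k2^{-\beta k}\le2^{-\beta k/2}.$$
Fix an $\ell$ that is exposed with probability at most $2^{-\beta k/2}$. Define $D$ by taking header $\ell$, drawing $c$ uniformly from $C$, and drawing the blocks independently from the distributions $P_{c_i}$. Let the target be $f_{\ell,\sigma}$ with $\sigma$ uniform. On the support of $D$ we have $f_{\ell,0}=-f_{\ell,1}$.

By (ii), the two possible laws of a corrupted block share a component of mass $1-\kappa$. So a corrupted instance can be generated from $R$ and the restriction $c_R$ alone, and we may give these to the learner instead. If $R$ does not expose $\ell$, then by duality some codeword $c^*$ vanishes on $R$ and has $\langle\ell,c^*\rangle=1$. Adding $c^*$ to $c$ preserves $c_R$ and changes the label. The label is then uniform given $(R,c_R)$, whatever $\sigma$ is.

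Thus, unless one of the $m$ examples exposes $\ell$, the sample is independent of $\sigma$. The advantage is at most $m\,2^{-\beta k/2}$. $\square$

For the mixed model, put
$$C_0(\nu,\rho)=\frac{1-\rho}{(1-\rho-2\nu)^2},\qquad C_1(\nu,\rho)=C_0(\nu,\rho)-\frac1{1-\rho}.$$
Direct substitution gives $1/I_\Gamma(s)=(1-s^2)C_0+s^2C_1$. This is affine in $s^2$, so only the two endpoints need to be compared. Theorem 8 and the proof of Corollary 4 now give the following.

**Corollary 10** *PAC learnability from polynomially many examples under $\mathrm{MIX}_{\nu,\rho}$ implies the same under $\mathrm{MIX}_{\nu',\rho'}$, for every class, if and only if*
$$C_0(\nu',\rho')\le C_0(\nu,\rho)\quad\text{and}\quad C_1(\nu',\rho')\le C_1(\nu,\rho).$$
*In particular, learnability transfers from $\mathrm{ATT}_\nu$ to $\mathrm{RC}_\rho$ exactly when $\rho\le4\nu(1-\nu)$. It does not transfer from $\mathrm{RC}_\rho$ to $\mathrm{ATT}_\nu$ for any $\rho<1$ and $\nu>0$.*

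**Note:** In the two pure models, $C_0$ equals $(1-2\nu)^{-2}$ and $(1-\rho)^{-1}$. These are the factors found for conjunctions in [6]. The second number $C_1$ vanishes exactly when no attribute is ever wrong.

## 6 Polynomial Time Learning

In this section we show that efficient learners have a different exchange rate. Hypotheses must now be evaluable in polynomial time, and $\nu$ and $\rho$ are rational constants.

We use the following result of Ishai, Jain, Lou, Sahai and Zhandry [7]. Assume that indistinguishability obfuscation and injective pseudorandom generators exist, secure against polynomial size circuits. If $0<2\nu<\rho<1$, then there are randomized algorithms $\mathrm{Enc}$ and $\mathrm{Dec}$, running in time polynomial in a security parameter, with two properties.

- For each bit $j$, $\mathrm{Dec}$ recovers $j$ from $\mathrm{Enc}(j)$ corrupted by $\mathrm{ATT}_\nu$, except with negligible probability.
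- Polynomial size circuits have only negligible advantage in distinguishing $\mathrm{Enc}(0)$ from $\mathrm{Enc}(1)$ after corruption by $\mathrm{RC}_\rho$.

**Theorem 11** *If $\rho\le2\nu$, then every class learnable in polynomial time under $\mathrm{ATT}_\nu$ is learnable in polynomial time under $\mathrm{RC}_\rho$. If $0<2\nu<\rho<1$ and the assumptions above hold, then some class of polynomial size circuits is PAC learnable in polynomial time under $\mathrm{ATT}_\nu$, while every polynomial time learner under $\mathrm{RC}_\rho$ has negligible advantage.*

**Note:** For $2\nu<\rho\le4\nu(1-\nu)$, Corollary 4 shows that polynomially many covered examples suffice for this class. The obstacle is then purely computational.

**Proof:** For the first claim, fill each "?" with a random bit, and add further noise to raise the rate from $\rho/2$ to $\nu$.

For the second, let $k$ be the length of an encoding, which we may take to be polynomially related to the security parameter. A *test list* $T$ is a list of $O(k)$ trials, each consisting of a noise pattern and coins for $\mathrm{Dec}$. Call $T$ *accurate* if, for every $x\in\{\pm1\}^k$ and each bit $j$, the fraction of trials that decode $x$ to $j$ is within $0.05$ of the true probability under $\mathrm{ATT}_\nu$. Accurate lists exist by Hoeffding's inequality and a union bound.

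An instance consists of a header and a string $x$. For accurate $T$ and a bit $\sigma$, let $f_{T,\sigma}$ be positive exactly when the header is $T$ and at least a $0.9$ fraction of the trials decode $x$ to $\sigma$.

Under noise, the learner proceeds as in Theorem 8. Bitwise majority over the positive examples recovers $T$. Each positive example decodes to $\sigma$ with probability at least $0.85$, so another majority recovers $\sigma$.

For covering, fix an accurate $T$, let $\sigma$ be uniform, and let $D$ be the law of $(T,\mathrm{Enc}(j))$ for a uniform bit $j$. By Markov's inequality, except with negligible probability, $\mathrm{Enc}(j)$ is a string that decodes to $j$ with probability at least $0.95$. Such an instance is positive exactly when $j=\sigma$. We may therefore label all training and test instances by this rule, at negligible cost.

Now replace the covered encodings in the training sample, one at a time, by covered encodings of $0$, keeping the labels. The whole experiment can be run by a polynomial size circuit, so the learner's probability of a correct prediction changes negligibly. After the replacements, the sample is independent of $\sigma$, and that probability is $1/2$. $\square$

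## References

[1] Emmanuel Abbe and Enric Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30(3), 2020.

[2] Guy Blanc, Yizhi Huang, Tal Malkin, and Rocco Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

[3] Man-Duen Choi, Mary Beth Ruskai, and Eugene Seneta. Equivalence of certain entropy contraction coefficients. *Linear Algebra and its Applications*, 208/209, 1994.

[4] Imre Csiszár and János Körner. Broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 24(3), 1978.

[5] Anindya De, Ryan O'Donnell, and Rocco Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[6] Scott Decatur and Rosario Gennaro. On learning from noisy and incomplete examples. In *Proceedings of the Eighth Annual Conference on Computational Learning Theory*, 1995.

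[7] Yuval Ishai, Aayush Jain, Paul Lou, Amit Sahai, and Mark Zhandry. Computational wiretap coding from indistinguishability obfuscation. In *CRYPTO*, 2023. IACR ePrint 2023/1270.

[8] Yuval Ishai, Alexis Korb, Paul Lou, and Amit Sahai. Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation. In *CRYPTO*, 2022.

[9] Jørn Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 18(5), 1972.

[10] János Körner and Katalin Marton. Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland, 1977.

[11] Anuran Makur and Yury Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64(8), 2018.

[12] Or Ordentlich and Yury Polyanskiy. Strong data processing constant is achieved by binary inputs. arXiv:2010.01987, 2020.

[13] Lawrence Ozarow and Aaron Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63(10), 1984.

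[14] Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

[15] Yury Polyanskiy and Yihong Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

[16] Yury Polyanskiy and Yihong Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2(1), 2020.

[17] Maxim Raginsky. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. *IEEE Transactions on Information Theory*, 62(6), 2016.

[18] Amit Sahai and Salil Vadhan. A complete problem for statistical zero knowledge. *Journal of the ACM*, 50(2), 2003.

[19] Alex Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. *IEEE Transactions on Information Theory*, 66(2), 2020.

[20] George Shackelford and Dennis Volper. Learning $k$-DNF with noise in the attributes. In *Proceedings of the First Workshop on Computational Learning Theory*, 1988.

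[21] Robert Sloan. Types of noise in data for concept learning. In *Proceedings of the First Workshop on Computational Learning Theory*, 1988.

[22] Leslie Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

## Appendix

**Proof of Lemma 9:** We encode a uniform sign $U$, whose two values stand for $j=0$ and $j=1$. We amplify a small initial gap by products and repetition, as in [18]. Throughout, $\theta$ denotes the conditional mean of $U$ given the corrupted encoding.

First encode $U$ by a single bit of mean $s+\zeta U$, where $\zeta=1-s$. This bit has mean $s$ and covariance $\zeta$ with $U$. By (4), $\mathbf E\,\theta^2$ equals $a=\zeta^2I_\Gamma(s)$ under $\Gamma$, and $a'=\zeta^2I_{\Gamma'}(s)$ under $\Gamma'$. Here $a'<a\le1$.

Next write $U$ as the product of $w$ independent uniform signs, and encode each of them in this way. Conditional means multiply, so $\mathbf E\,\theta^2$ becomes $a^w$ under $\Gamma$ and $(a')^w$ under $\Gamma'$.

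The *affinity* of two distributions $G_+,G_-$ is $\sum_y\sqrt{G_+(y)G_-(y)}$. For the laws of the corrupted encoding given $U=\pm1$, it equals $\mathbf E\sqrt{1-\theta^2}$. It therefore lies between $1-\mathbf E\,\theta^2$ and $1-\frac12\mathbf E\,\theta^2$.

Now concatenate $N=\lceil w\,a^{-w}\rceil$ encodings of the same $U$, drawn independently given $U$. Affinities multiply. As $w\to\infty$, the affinity under $\Gamma$ is at most $\exp(-Na^w/2)\to0$, and the affinity under $\Gamma'$ is at least $1-N(a')^w\to1$.

If the affinity is $A$, then the maximum likelihood decoder errs with probability at most $A$ under either value of $U$, and the variation distance is at most $\sqrt{1-A^2}$. So for any $\xi\in(0,1)$ we can choose $w$ such that the decoding error under $\Gamma$ is at most $\xi^2$ and the variation distance under $\Gamma'$ is at most $\xi$.

By Markov's inequality, for each value of $U$, the encodings whose own decoding error exceeds $\xi$ have mass at most $\xi$. Let $P_0$ and $P_1$ be the two encoding distributions conditioned on avoiding these strings. Each distribution moves by at most $\xi$ in variation distance, so their corruptions by $\Gamma'$ are within $3\xi$ of each other. Taking $\xi\le\kappa/3$ gives (i) and (ii), with $L=Nw$. $\square$
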